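# The Square Variation of Multiple Stochastic Integrals with Respect to an Empirical Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_n$ be the standardized empirical measure of an i.i.d. sample with distribution $\mu$ on a separable metric space $X$. Let $X_t$ be increasing sets with $\mu(X_t)=t$, and let $f$ be a measurable function on $X^s$ which vanishes on the diagonals and satisfies $|f|\le1$. Major and Rejtő bounded the supremum of

$$\mathcal I_n(t)=\int_{X_t}\int_X\cdots\int_X f(u_1,\dots,u_s)\,\mu_n(du_1)\dots\mu_n(du_s)=\int_{X_t}g_n\,d\mu_n .$$

We determine its square variation $V_n$, the supremum over all partitions of the sum of squared increments. For every $s$, uniformly in $f$,

$$V_n=(2\log\log n+3\log\log\log n-\log\pi)\int g_n^2\,d\mu+O(1)\qquad\text{in }L_1 .$$

For fixed $f$ we identify the remainder up to $o(1)$. It tends to zero unless $g_n$ vanishes asymptotically on an interval of the parameter $t$. In particular, it tends to zero for the uniform empirical process. We also show that the tail bound of Major and Rejtő remains true when the supremum is replaced by Taylor's variation norm.

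**Key words and phrases.** Stochastic integrals, empirical measure, square variation, Wiener process.

## 1. Introduction

This paper deals with the multiple integral of a bounded function with respect to a standardized empirical measure, when the first variable runs over a growing set $X_t$. Such integrals occur as error terms of nonparametric estimators, and Major and Rejtő [mr] estimated how large they can be. We ask how much they oscillate as functions of $t$. This matters when an error term is inserted into a further integral, since such operations are controlled by variation norms rather than by the supremum (see [du]).

Let $\xi_1,\xi_2,\dots$ be independent random variables with distribution $\mu$ on a separable metric space $X$. Let $\bar\mu_n$ be the empirical measure of the first $n$ of them, and put $\mu_n=\sqrt n(\bar\mu_n-\mu)$. Throughout, $X_t$, $0\le t\le1$, are measurable sets such that

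$$X_t\subseteq X_{t'}\ \text{ for } t\le t',\qquad X_0=\emptyset,\quad X_1=X,\quad \mu(X_t)=t. \tag{1.1}$$

Let $\mathcal F$ be the class of measurable functions $f$ on $X^s$ with $|f|\le1$ which vanish whenever two arguments agree. For $f\in\mathcal F$ put

$$g_n(u)=\int_{X^{s-1}}f(u,u_2,\dots,u_s)\,\mu_n(du_2)\dots\mu_n(du_s),\qquad \mathcal I_n(t)=\int_{X_t}g_n\,d\mu_n ,$$

with $g_n=f$ if $s=1$. The following result was proved in [ma] for the unit interval and in [mr] in general.

**Theorem A.** *There are positive constants $C_s,\alpha_s$, depending only on $s$, such that $P(\sup_t|\mathcal I_n(t)|\ge x)\le C_s\exp\{-\alpha_sx^{2/s}\}$ for all $f\in\mathcal F$ and $x>0$.*

For an interval $I=[b,c]$ and a function $F$ write $|I|=c-b$, $F(I)=F(c)-F(b)$ and $X_I=X_c\setminus X_b$. A *family* means a finite collection of non-overlapping, non-degenerate closed intervals. The *square variation* of $F$ on $J$ is

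$$V(F;J)=\sup\sum_I F(I)^2,$$

the supremum being taken over all families in $J$. Put

$$V_n=V(\mathcal I_n;[0,1]),\qquad Q_n(I)=\int_{X_I}g_n^2\,d\mu,\qquad Q_n=Q_n([0,1]).$$

The closest earlier results concern single integrals. Lévy [le] showed that the Wiener process has infinite square variation, and Taylor [ta] found its exact variation function $x^2/(2\log\log(1/x))$. Dudley [du] proved that the $p$-variation of the empirical process is bounded in probability for $p>2$. Qian [qi] proved that its square variation has the order $\log\log n$. For sums of $n$ i.i.d. variables with mean zero and variance one, Lewko and Lewko [ll] found the leading term $2n\log\log n$. We know of no result on the further terms, even in these cases.

We shall see in Lemma 4 that the limit $\gamma(u)=\lim_nEg_n(u)^2$ exists. It equals $f(u)^2$ if $s=1$, and $\operatorname{Var}f(u,\xi_1)$ if $s=2$.

**Definition of flat intervals.** *A non-degenerate interval $I\subset[0,1]$ is* flat *if $\gamma=0$ $\mu$-almost everywhere on $X_I$. We denote by $V_n^0$ the supremum of $\sum\mathcal I_n(I)^2$ over all families of flat intervals. It is zero if there is no flat interval.*

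Put

$$a(r)=2\log r+3\log\log r-\log\pi,\qquad a_n=a(\log n).$$

Our main result is the following.

**Theorem 1.** *Let the sets $X_t$ satisfy (1.1).*

*(i) There is a constant $C_s$, depending only on $s$, such that $E|V_n-a_nQ_n|\le C_s$ for all $f\in\mathcal F$ and $n\ge16$.*

*(ii) For every fixed $f\in\mathcal F$,*

$$\lim_{n\to\infty}E\,|V_n-a_nQ_n-V_n^0|=0. \tag{1.2}$$

In the special case $s=1$, $f=1$ we find that the square variation of the uniform empirical process is

$$2\log\log n+3\log\log\log n-\log\pi+o(1)\qquad\text{in }L_1 .$$

*Remark.* The factor $a_n$ does not depend on $s$, although the tail in Theorem A would suggest the order $(\log\log n)^s$. No continuity of $f$ is assumed. The term $V_n^0$ cannot be omitted. Indeed, if $s=2$ and $f=1$ off the diagonal, then $\mathcal I_n(t)=-\bar\mu_n(X_t)$, $Q_n=0$ and $V_n=V_n^0=1$.

The proof rests on two further results. The first strengthens Theorem A. Take the convex version

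$$\psi(x)=\int_0^x\frac{u\,du}{\log\log(e^e+1/u)}$$

of Taylor's function. Let $\|F\|_\psi$ be the infimum of those $c>0$ for which $\sum\psi(|F(I)|/c)\le1$ for all families in $[0,1]$. This seminorm dominates a constant multiple of $\sup_I|F(I)|$.

**Theorem 2.** *Let (1.1) hold. For all $f\in\mathcal F$, $n\ge1$ and $p\ge2$,*

$$\big(E\|\mathcal I_n\|_\psi^p\big)^{1/p}\le C_s\,p^{s/2}\,\|f\|_{L_p(\mu^s)} . \tag{1.3}$$

*Consequently Theorem A holds, with other constants, for $\|\mathcal I_n\|_\psi$ in place of $\sup_t|\mathcal I_n(t)|$.*

The second result concerns a Wiener process $W$.

**Theorem 3.** *Let $S(r)$ be the supremum of $\sum W(I)^2$ over those families in $[0,1]$ whose intervals have length at least $e^{-r}$. Then $E|S(r)-a(r)|\to0$ as $r\to\infty$.*

The idea of collecting intervals with exceptionally large increments comes from [ta] and [ll]. To get beyond the leading term we compare each such interval with the variation that is lost by not subdividing it. This leads to a difference equation for $ES(r)$, of a kind familiar from optimal stopping.

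Section 2 contains the proof of Theorem 3. In Section 3 we prove Theorem 2 and study $\mathcal I_n$ on short intervals. Theorem 1 is proved in Section 4.

## 2. Proof of Theorem 3

Let $W$ be defined on the whole line. We identify the interval $[b,b+\ell]$ with the point $(b,\ell)$. For a set $K$ of intervals put

$$M_K=\sup_{I\in K}\frac{W(I)^2}{|I|},\qquad \nu(K)=\iint_K\frac{db\,d\ell}{\ell^2},\qquad \lambda(y)=\frac{y^{3/2}e^{-y/2}}{\sqrt{8\pi}} .$$

We use the following special case of the Pickands-type theorem for locally stationary Gaussian fields [cl]. It is written out in [ka], and its discrete version is in [sv].

**Theorem B.** *Let $K$ be a finite union of non-degenerate rectangles, with compact closure in the half-plane $\ell>0$. Then*

$$P\Big(\sup_{I\in K}W(I)/\sqrt{|I|}>\sqrt y\Big)\sim\tfrac12\,\nu(K)\lambda(y),\qquad y\to\infty .$$

The difference of two standardized increments has variance at most 2. By Borell's inequality, the probability that both $\sqrt y$ and $-\sqrt y$ are passed is therefore at most $e^{-(1+o(1))y}$. Hence

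$$P(M_K>y)\sim\nu(K)\lambda(y). \tag{2.1}$$

**Definition of cells.** *For $k\ge1$ and $0\le i<2^k$ the set*

$$K=\{[b,b+\ell]\colon\ i2^{-k}\le b<(i+1)2^{-k},\ \ 2^{-k}<\ell\le2^{1-k}\}$$

*is a* cell *of level $k$. Its* span *is the interval $[i2^{-k},(i+3)2^{-k}]$.*

Every non-degenerate subinterval of $[0,1]$ belongs to exactly one cell. The intervals of a cell have the common interior point $(i+1)2^{-k}$, so a family contains at most one of them. Put

$$\eta_K=\sup_{I\in K}\big(W(I)^2-y|I|\big)_+ .$$

Let $B_K$ be the event that $\eta_{K'}>0$ for some cell $K'\ne K$ whose level is at most that of $K$ and whose span overlaps that of $K$.

**Lemma 1.** *As $y\to\infty$, uniformly in $k$ and in the cells $K$ of level $k$,*

*(i) $E\eta_K=(2\log2+o(1))\,\lambda(y)2^{-k}$,*

*(ii) $E\,\eta_K1_{B_K}\le(6k\lambda(y)+o(1))\,E\eta_K$.*

*Proof.* Write $\lambda=\lambda(y)$.

(i) By scaling it suffices to treat $K=[0,1)\times(1,2]$, with $k=0$. Cut $K$ into strips $K_j=\{\ell_{j-1}<\ell\le\ell_j\}$, and put $x_j=(M_{K_j}-y)_+$. Integration of (2.1) gives $Ex_j\sim2\lambda\nu(K_j)$ and $E\max_jx_j\sim2\lambda\nu(K)$. Hence $E(\sum x_j-\max x_j)=o(\lambda)$. Moreover,

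$$\sum\ell_{j-1}x_j-2\Big(\sum x_j-\max x_j\Big)\le\eta_K\le\sum\ell_jx_j .$$

Taking the strips thin, we get $E\eta_K\sim2\lambda\int_1^2d\ell/\ell$.

(ii) By (2.1) we have $E\eta_K^2\le C\lambda4^{-k}$, so for every event $A$

$$E\,\eta_K1_A\le C\sqrt{P(A)/\lambda}\ E\eta_K . \tag{2.2}$$

For each $d\ge0$ at most six cells $K'$ of level $k-d$ occur in the definition of $B_K$. Put $A=\{M_K>y,\ M_{K'}>y\}$.

If $d\le2$, there are finitely many configurations up to scaling and translation. Relation (2.1), applied to $K$, $K'$ and $K\cup K'$, gives $P(A)=o(\lambda)$.

If $3\le d\le y$, a standardized increment from $K$ and one from $K'$ have correlation at most $1/2$. Their sum and their difference have variance at most 3. Borell's inequality gives $P(A)\le\exp\{-(2\sqrt y-C)^2/6\}\le e^{-0.6y}$. By (2.2), the cells with $d\le y$ contribute $o(E\eta_K)$ altogether.

If $d>y$, replace the increments of $W$ on the span of $K$ by independent ones, and let $M'$ be the new value of $M_{K'}$. Then $M'$ is independent of $\eta_K$. Also $\sqrt{M_{K'}}\le\sqrt{M'}+2^{-d/2}\Omega$, where $\Omega$ is the oscillation of the difference of the two processes on that span, multiplied by $2^{k/2}$. We have $P(\Omega>d)\le Ce^{-cd^2}$. Since $\nu(K')=1/2$, for large $y$

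$$P\big(\sqrt{M'}>\sqrt y-d2^{-d/2}\big)\le\lambda .$$

Thus $E\eta_K1_A\le(\lambda+C\lambda^{-1/2}e^{-cd^2/2})E\eta_K$. Summation over $y<d<k$ completes the proof. ∎

The following sorting of intervals will be used twice.

**Definition of long, short and lost intervals.** *Let $\delta>0$ and an integer $R\ge2$ be given. For $1\le i,j\le R$ put $\delta_j=\delta R^{-3j}$, and cut the line into* blocks *by the points of $\delta_j(i/R+\mathbb Z)$. For the pair $(i,j)$, an interval $I$ is* long *if $|I|>R^2\delta_j$. It is* short *if $|I|\le\delta_j/R$ and it lies in one block. Otherwise it is* lost.

The relation $\delta_j/R<|I|\le R^2\delta_j$ holds for at most one $j$. If $|I|\le\delta_j/R$, then $I$ is cut for at most one $i$. Hence

$$\text{every interval is lost for at most a proportion }2/R\text{ of the pairs }(i,j). \tag{2.3}$$

Put $v(r)=ES(r)$, with $S(r)=0$ for $r<0$. This function is finite and non-decreasing, and it tends to infinity by Lévy's theorem. The variable $\sqrt{S(r)}$ is the supremum of a centered Gaussian process with variances at most 1. Hence $ES(r)^2\le C(1+v(r))^2$.

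**Lemma 2.** *Let $0<\varepsilon<1/20$. If $r$ is sufficiently large, $y=v(r)$ and $h=\varepsilon/\lambda(y)$, then*

$$|v(r+h)-v(r)-2\varepsilon|\le20\varepsilon^2 .$$

*Proof.* Put $\delta=e^{-h}$ and $R=\lceil y^3\rceil$. Let $S_J$ be the supremum of $\sum W(I)^2$ over the families in $J$ with lengths at least $e^{-r-h}$. If $|J|\le\delta$, scaling gives $ES_J\le y|J|$ and $ES_J^2\le Cy^2|J|^2$. If $|J|=\delta$, then $ES_J=y|J|$.

Suppose that the line is cut into equal blocks of length at most $\delta$. Join them into *groups* of $R$ consecutive blocks. Let $\Gamma$ be the sum of $|\sum_{J}(S_J-ES_J)|$ over the groups meeting $[0,1]$, where $J$ runs over the blocks of the group. By independence, $E\Gamma\le Cy/\sqrt R=o(1)$.

*Upper bound.* Take a family admitted in $S(r+h)$ and a pair $(i,j)$. Let $\ell$ be the total length of the long intervals. They contribute at most $y\ell+\sum\eta_K$, where the sum extends over all cells of level at most $(h+4R\log R)/\log2$. By Lemma 1, $E\sum\eta_K=2\varepsilon+o(1)$.

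The groups contained in long intervals have total length at least $\ell-2/R$. The short intervals lie in the other groups meeting $[0,1]$, whose total length is at most $1-\ell+4/R$. So they contribute at most $y(1-\ell+4/R)+\Gamma_{ij}$, where $\Gamma_{ij}$ is the variable $\Gamma$ for the pair $(i,j)$. Average over the pairs, apply (2.3), and take the supremum over the families. This gives

$$\Big(1-\frac2R\Big)S(r+h)\le y+\frac{4y}R+\sum\eta_K+\frac1{R^2}\sum_{i,j}\Gamma_{ij}.$$

Hence $v(r+h)\le y+2\varepsilon+o(1)$.

*Lower bound.* Consider the cells with span in $[0,1]$ and level at most $\log_2(1/(R^2\delta))$. Keep those for which $\eta_K>0$ and $B_K$ does not occur, and let $\sum'$ denote summation over them. Their spans do not overlap. By Lemma 1,

$$E{\sum}'\eta_K\ge\Big(1-\frac{6\varepsilon}{\log2}-o(1)\Big)(2\varepsilon+o(1))\ge2\varepsilon-18\varepsilon^2-o(1).$$

From the closure of each kept cell choose an interval at which $\eta_K$ is attained. These intervals have length at least $R^2\delta$. Let $\ell$ be their total length. Now cut the line into blocks of length $\delta$. The groups in $[0,1]$ which overlap no chosen interval have total length at least $1-\ell-3/R$. Adding nearly optimal families from their blocks, we obtain

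$$S(r+h)\ge y\ell+{\sum}'\eta_K+y(1-\ell-3/R)-\Gamma .$$

Taking expectations completes the proof. ∎

*Proof of Theorem 3.* Put $\Lambda(r)=1/\lambda(v(r))$. Start from a large $r_0$ and define $r_{m+1}=r_m+\varepsilon\Lambda(r_m)$. By Lemma 2, $\Lambda(r_{m+1})/\Lambda(r_m)=1+\varepsilon+O(\varepsilon^2)$, that is,

$$\Lambda(r_{m+1})-\Lambda(r_m)=(1+O(\varepsilon))(r_{m+1}-r_m).$$

Hence $\Lambda(r_m)/r_m=1+O(\varepsilon)$ for large $m$. Since $\Lambda$ is eventually monotone and $\varepsilon$ is arbitrary, $r\lambda(v(r))\to1$. A direct calculation shows that $r\lambda(a(r)+z)\to e^{-z/2}$ for every $z$. Therefore $v(r)-a(r)\to0$.

Finally, cut $[0,1]$ into $R=\lceil\log^3r\rceil$ equal parts. This shows that $S(r)\ge S'$, where $S'$ is the average of $R$ independent copies of $S(r-\log R)$. We have $ES'=a(r)+o(1)$, $\operatorname{Var}S'\to0$ and $E(S(r)-S')\to0$. Theorem 3 is proved. ∎

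## 3. Proof of Theorem 2 and of some Lemmas

From now on $C$ denotes constants depending only on $s$. Constants $C_p$ may also depend on $p$.

The function $T(u)=\inf\{t\colon u\in X_t\}$ is uniformly distributed under $\mu$, and $\{T<t\}\subseteq X_t\subseteq\{T\le t\}$. If $X_t$ is replaced by $\{T\le t\}$, then almost surely $\mathcal I_n$ changes only at its jumps, where one one-sided limit may be replaced by the other. This does not affect our theorems, so we assume that $\mathcal I_n$ is right-continuous.

For $D\subseteq\{1,\dots,s\}$ put

$$U_D(t)=n^{-|D|/2}\sum\int1_{X_t}(u_1)f(u_1,\dots,u_s)\prod_{j\in D}(\delta_{\xi_{i_j}}-\mu)(du_j)\prod_{j\notin D}\mu(du_j),$$

where the sum is over distinct indices $i_j\le n$, $j\in D$. The next expansion is known (see [mb]). We include its short proof.

**Lemma 3.** *We have $\mathcal I_n=\sum_Dc_{n,D}U_D$. The coefficients depend only on $n$, $s$ and $D$, and $c_{n,D}=c_D+O(n^{-1/2})$ for some constants $c_D$.*

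*Proof.* Expand the $s$-th power of $\mu_n=n^{-1/2}\sum_i(\delta_{\xi_i}-\mu)$, and sort the terms by the partition of $\{1,\dots,s\}$ into classes with equal indices. For a class of size $b$ we have, off the diagonals,

$$(\delta_\xi-\mu)^{b}=(-1)^{b-1}\Big[(b-1)\mu^b+\sum_{j=1}^b\mu^{j-1}\times(\delta_\xi-\mu)\times\mu^{b-j}\Big].$$

Suppose that the term $\mu^b$ is chosen in $q$ classes, and that the factors $\delta_\xi-\mu$ of the other classes occupy the positions $D$. Each of the $q$ classes has size at least 2, so $2q+|D|\le s$. Summation over the indices gives a constant multiple of

$$n^{(|D|-s)/2}(n-|D|)(n-|D|-1)\cdots(n-|D|-q+1)\,U_D .$$

This proves the lemma. ∎

*Proof of Theorem 2.* We use the standard methods of decoupling and symmetrization (see [dg]). By Lemma 3 it suffices to bound $U_D$, where $d=|D|\le n$. Let $d\ge1$ and $m=\lfloor n/d\rfloor$. Average over all choices of $d$ disjoint subsamples of size $m$. This represents $U_D$, up to a bounded factor, as an average of processes of the form

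$$U(t)=\int1_{X_t}(u_1)f\prod_{j\in D}\mu_m^{(j)}(du_j)\prod_{j\notin D}\mu(du_j),$$

where the $\mu_m^{(j)}$ are independent copies of $\mu_m$. For $d=0$ the process $U_D$ already has this form.

Let $G(u_1)$ be the result of integrating $f$ in $u_2,\dots,u_s$. Apply the Marcinkiewicz–Zygmund inequality $\|\int\phi\,d\mu_m\|_p\le2\sqrt p\,\|\phi\|_{L_p(\mu)}$ to one variable after another. We get

$$\int E|G|^p\,d\mu\le(2\sqrt p)^{(s-1)p}\,\|f\|_p^p . \tag{3.1}$$

Write $TV$ for total variation. If $1\notin D$, then $\|U\|_\psi\le TV(U)\le\int|G|\,d\mu$, and (3.1) suffices.

If $1\in D$, condition on $G$. By symmetrization we may replace $U$, at the cost of a constant factor, by $m^{-1/2}\sum_iZ_iG(\xi_i)1_{X_t}(\xi_i)$. Here $i$ runs over the first subsample, and the $Z_i$ are independent standard normal variables. Given the sample, this is a Wiener process observed at increasing times in $[0,\int G^2d\bar\mu_m]$. Taylor's theorem [ta] gives $\|W\|_\psi<\infty$ almost surely, so $E\|W\|_\psi^p\le(C\sqrt p)^p$ by Fernique's theorem. By scaling,

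$$E\|U\|_\psi^p\le(C\sqrt p)^p\,E\Big(\int G^2d\bar\mu_m\Big)^{p/2}\le(C\sqrt p)^p\int E|G|^p\,d\mu .$$

This proves (1.3). The tail bound follows from Markov's inequality, with $p$ a small multiple of $x^{2/s}$. ∎

We record two consequences. First, (1.3) for the order $s-1$ gives $E|g_n(u)|^p\le C_p$. Next, let $c=\|F\|_\psi$ and $N\ge1$. Separating the increments smaller than $c/N$, we get

$$V(F;[0,1])\le3c^2\log\log(e^e+2N)+c\,TV(F)/N. \tag{3.2}$$

Off the diagonals the expectation of the measure $((\bar\mu_n+\mu)/2)^s$ is at most $\mu^s$. Hence $\|TV(\mathcal I_n)\|_p\le(2\sqrt n)^s\|f\|_p$. With $N=(2\sqrt n)^s$ we obtain

$$\|V_n^{1/2}\|_p\le C_p\sqrt{\log\log n}\ \|f\|_p,\qquad n\ge16. \tag{3.3}$$

**Lemma 4.** *(i) The limit $\gamma(u)$ exists. If $\gamma(u)=0$, then $Eg_n(u)^2\le C/n$.*

*(ii) If the non-degenerate interval $I$ is not flat, then $\lim_{\varepsilon\to0}\limsup_nP(Q_n(I)\le\varepsilon)=0$.*

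*Proof.* By Lemma 3 for the order $s-1$, the variable $g_n(u)$ is within $Cn^{-1/2}$ in $L_2$ of

$$\sum_{d=0}^{s-1}n^{-d/2}\sum_{i_1,\dots,i_d\text{ distinct}}h_{d,u}(\xi_{i_1},\dots,\xi_{i_d}).$$

Here the kernels $h_{d,u}$ are bounded and symmetric, have integral zero in each variable, and do not depend on $n$. By orthogonality $\gamma(u)=\sum_dd!\,\|h_{d,u}\|_2^2$. This gives (i).

If $I$ is not flat, there is a measurable set $A\subseteq X_I$ for which the kernels $\int_Ah_{d,u}\,\mu(du)$ are not all zero. By [dm], $\int_Ag_n\,d\mu$ converges in distribution to the sum of the multiple Wiener–Itô integrals of these kernels. This sum is either a non-zero constant or has a density [sh]. Since $Q_n(I)\ge(\int_Ag_n\,d\mu)^2$, statement (ii) follows. ∎

The process $\mathcal I_n$ is in general not a martingale, because $g_n$ depends on the whole sample. On a short interval we can, however, freeze the integrand. A similar localization is used for the ordinary quadratic variation of anticipating integrals in [np]. In the rest of the paper $n$ is sufficiently large.

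**Lemma 5.** *Let $J\subseteq[0,1]$ have length $\beta\ge n^{-1/2}$. On an extended probability space there are a random function $G$ and a Poisson process $\Pi$ on $X_J$, with intensity $n\mu$ and independent of $G$, with the following properties. For all $u$ and $p\ge2$,*

$$E|G(u)|^p\le C_p,\qquad E(g_n(u)-G(u))^2\le C\sqrt\beta, \tag{3.4}$$

*and the process $Y(I)=n^{-1/2}\int_{X_I}G\,d(\Pi-n\mu)$, $I\subseteq J$, satisfies*

$$E\sup_{I\subseteq J}(\mathcal I_n(I)-Y(I))^2\le C\beta^{3/2},\qquad EV(\mathcal I_n-Y;J)\le Ca_n\beta^{3/2}. \tag{3.5}$$

*Proof.* Choose $J\subseteq J^*\subseteq[0,1]$ with $|J^*|=\sqrt\beta$, and put $B=X_{J^*}$. Define $G$ in the same way as $g_n$, but integrate only over $(X\setminus B)^{s-1}$. Then (3.4) follows from (1.3).

Put $Y'(I)=\int_{X_I}G\,d\mu_n$. On $J$ the difference $\mathcal I_n-Y'$ is the process belonging to the restriction of $f$ to the set where $u_1\in X_J$ and $u_j\in B$ for some $j\ge2$. This set has measure at most $s\beta^{3/2}$. By (1.3) and (3.3), relation (3.5) holds for $Y'$.

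Let $N$ be the number of sample points in $B$. We may take these points to be the first $N$ terms of an i.i.d. sequence $\theta_i$ with law $\mu(\cdot\mid B)$, independent of $(G,N)$. Let $N'$ be an independent Poisson variable with mean $n\sqrt\beta$. Let $\Pi$ consist of those of $\theta_1,\dots,\theta_{N'}$ which lie in $X_J$.

The total variation of $Y-Y'$ on $J$ is at most the sum of $L=|N-N'|$ terms $n^{-1/2}|G(\theta_i)|1_{X_J}(\theta_i)$. Given $(G,N,N')$, its second moment is at most

$$n^{-1}(L\beta^{-1/2}+L^2)\int_{X_J}G^2d\mu .$$

Since $EL^4\le Cn^2\beta$, the Schwarz inequality bounds the expectation of this expression by $C\beta(n^{-1/2}\beta^{-1/4}+\sqrt\beta)\le C\beta^{3/2}$. ∎

Given $G$, the process $Y$ has independent centered increments with variances $\sigma^2(I)=\int_{X_I}G^2d\mu$. Rosenthal's inequality gives, for $p\ge2$,

$$E(|Y(I)|^p\mid G)\le C_p\Big(\sigma(I)^p+n^{1-p/2}\int_{X_I}|G|^p\,d\mu\Big). \tag{3.6}$$

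Together with Doob's inequality this yields

$$E\sup_{I'\subseteq I}Y(I')^4\le C|I|^2\qquad\text{if }|I|\ge1/n. \tag{3.7}$$

**Lemma 6.** *Uniformly in $f\in\mathcal F$ and in the intervals $J$ with length $\exp(-a_n^4)\le\beta\le a_n^{-5}$,*

$$E|V(\mathcal I_n;J)-a_nQ_n(J)|=o(\beta).$$

*Proof.* Write $\sigma^2=\sigma^2(J)$. By (3.3), $EV(\mathcal I_n;J)\le Ca_n\beta$. Since $V^{1/2}$ is a seminorm, Lemma 5 and the Schwarz inequality give

$$E|V(\mathcal I_n;J)-V(Y;J)|+a_nE|Q_n(J)-\sigma^2|\le Ca_n\beta^{5/4}=o(\beta). \tag{3.8}$$

Take a dyadic subdivision of $J$ with mesh at most $1/n$, so fine that the square variation $V'$ of $Y$ on its points satisfies $E(V(Y;J)-V')\le1/n$.

Apply Skorokhod's embedding ([hh], Theorem A.1) conditionally on $G$. It represents the values of $Y$ at these points as $W(\tau_l)$, where $0=\tau_0\le\tau_1\le\dots\le\tau_m$ and $W$ is a Wiener process independent of $G$. Given $G$, the differences $\tau_l-\tau_{l-1}$ are independent, and their means add up to $\sigma^2$. Their $p$-th moments are at most $C_p$ times the $2p$-th moments of the increments of $Y$. By (3.6),

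$$\sum_lE(\tau_l-\tau_{l-1})^p\le C_p\,n^{1-p},\qquad p\ge2 .$$

Fix $0<\varepsilon<1/10$. Let $A$ be the event that

- $\sigma^2\le n^\varepsilon$, $\ |\tau_m-\sigma^2|\le n^{-1/4}$ and $\max_l(\tau_l-\tau_{l-1})\le n^{-1+\varepsilon}$;
- for both $\omega=n^{-1-\varepsilon}$ and $\omega=n^{-1+\varepsilon}$, we have $|W(I)|\le\sqrt\omega\log n$ whenever $I\subseteq[0,n]$ and $|I|\le\omega$.

The moment bounds above and the Gaussian tail give $P(A^c)=O(n^{-1/2})$.

Let $S^+$ be the supremum of $\sum W(I)^2$ over the families in $[0,\sigma^2+n^{-1/4}]$ with lengths at least $n^{-1-\varepsilon}$. Let $S^-$ be the supremum over the families in $[0,(\sigma^2-n^{-1/4})_+]$ with lengths at least $n^{-1+2\varepsilon}$. On $A$ we have

$$S^--4\sigma\sqrt{S^-}\,n^{-\varepsilon/2}\log n\ \le\ V'\ \le\ S^++n^{-(1+\varepsilon)/2}\log n\cdot TV(Y). \tag{3.9}$$

For the right-hand inequality, separate the intervals $[\tau_l,\tau_{l'}]$ shorter than $n^{-1-\varepsilon}$. For the left-hand one, note that a family admitted in $S^-$ has at most $\sigma^2n^{1-2\varepsilon}$ members. Move each endpoint to the nearest $\tau_l$ on its left. The intervals remain non-overlapping, and each increment changes by at most $2n^{(-1+\varepsilon)/2}\log n$. Thus $\sqrt{V'}\ge\sqrt{S^-}-2\sigma n^{-\varepsilon/2}\log n$.

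If $n^{-\varepsilon}\le\sigma^2\le n^\varepsilon$, then, given $G$, the variable $S^\pm$ is distributed as $(\sigma^2\pm n^{-1/4})S(r^\pm)$ with $r^\pm=(1+O(\varepsilon))\log n$. If $\sigma^2<n^{-\varepsilon}$, its conditional mean is at most $Ca_nn^{-\varepsilon}$. Hence Theorem 3 gives, for large $n$,

$$E\big(|S^\pm-a_n\sigma^2|\mid G\big)\le C\varepsilon\sigma^2+Ca_nn^{-\varepsilon}\qquad\text{on }\{\sigma^2\le n^\varepsilon\}.$$

We have $E\sigma^2\le C\beta$, $E\,TV(Y)\le C\beta\sqrt n$ and $\beta=n^{-o(1)}$. So (3.8) and (3.9) yield

$$E|V(\mathcal I_n;J)-a_nQ_n(J)|\,1_A\le C\varepsilon\beta+o(\beta).$$

By (3.3) with $p=4$ and the Schwarz inequality, the event $A^c$ contributes $O(a_nn^{-1/4})$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

The last lemma deals with intervals of intermediate length. Put

$$\zeta_k=\sum_K\ \sup_{I\in K,\ I\subseteq[0,1]}\big(\mathcal I_n(I)^2-k^{1/4}Q_n(I)\big)_+,$$

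where $K$ runs over the cells of level $k$.

**Lemma 7.** *If $k\ge1$ and $2^{4k}\le n$, then $E\zeta_k\le Ck^{-2}$.*

*Proof.* Fix a cell, and apply Lemma 5 to the part $J$ of its span that lies in $[0,1]$. Its length satisfies $2^{-k}\le\beta\le3\cdot2^{-k}$. Divide $J$ into $k^4$ equal parts, and let $\Omega$ be the largest oscillation of $Y$ on a part. By (3.7), $E\Omega^2\le(E\Omega^4)^{1/2}\le C\beta k^{-2}$.

Let $I'$ be the union of the parts contained in $I$, and put $b=k^{1/4}/8$. Then

$$\mathcal I_n(I)^2\le4Y(I')^2+16\Omega^2+2(\mathcal I_n(I)-Y(I))^2,$$

$$Q_n(I)\ge\tfrac12\sigma^2(I')-\int_{X_J}(g_n-G)^2d\mu .$$

By (3.4) and (3.5), the expected contribution of the cell to $\zeta_k$ is therefore at most

$$4\sum_{I'}E\big(Y(I')^2-b\sigma^2(I')\big)_++C\beta k^{-2}+Ck^{1/4}\beta^{3/2}.$$

The sum has at most $k^8$ terms. Apply the inequality $(x-w)_+\le x^{41}w^{-40}$ with $x=Y(I')^2$ and $w=b(\sigma^2(I')+1/n)$, and then (3.6) with $p=82$. Each term is at most $b/n+C\beta b^{-40}\le C\beta k^{-10}$. Summation over the $2^k$ cells proves the lemma. ∎

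## 4. Proof of Theorem 1

Put $R=\lceil a_n^3\rceil$, and use the sorting of Section 2 with $\delta=1$. For each pair $(i,j)$ the interval $[0,1]$ is cut into blocks with lengths between $R^{-3R-1}$ and $R^{-3}$. Lemma 6 applies to all of them. Put

$$\Gamma_{ij}=\sum_J|V(\mathcal I_n;J)-a_nQ_n(J)|,\qquad \Theta=\Big(\frac2R\int g_n^4\,d\mu\Big)^{1/2},$$

where $J$ runs over these blocks. Then $E\Gamma_{ij}\to0$ and $a_nE\Theta\to0$, uniformly in $i$, $j$ and $f$. The integral of $g_n^2$ over a set of measure at most $2/R$ does not exceed $\Theta$.

Fix $k\ge0$. For large $n$ all intervals with $|I|>2^{-k}$ are long. Take a family $\mathcal P$ and a pair $(i,j)$. The blocks contained in long intervals cover these intervals up to a set of measure $2/R$. The short intervals lie in the other blocks, so they contribute at most

$$a_n\Big(Q_n-\sum_{I\text{ long}}Q_n(I)+\Theta\Big)+\Gamma_{ij}$$

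to $\sum\mathcal I_n(I)^2$. A long interval with $|I|\le2^{-k}$ belongs to a cell of some level $k<l\le a_n^4$, and then $l^{1/4}\le a_n$. So the sum of $\mathcal I_n(I)^2-a_nQ_n(I)$ over such intervals is at most $\sum_{k<l\le a_n^4}\zeta_l$. Averaging over the pairs and using (2.3), we get for every family $\mathcal P$

$$\sum_{I\in\mathcal P}\mathcal I_n(I)^2\le a_nQ_n+\sum_{I\in\mathcal P,\ |I|>2^{-k}}\big(\mathcal I_n(I)^2-a_nQ_n(I)\big)+\Delta_{n,k}, \tag{4.1}$$

where

$$\Delta_{n,k}=\sum_{k<l\le a_n^4}\zeta_l+a_n\Theta+\frac1{R^2}\sum_{i,j}\Gamma_{ij}+\frac{2V_n}R .$$

By Lemma 7 and (3.3), $E\Delta_{n,k}\le C/(k+1)+o(1)$.

Let $H_{n,k}$ be the supremum of $\sum(\mathcal I_n(I)^2-a_nQ_n(I))$ over all families of intervals longer than $2^{-k}$, the empty family included. To such a family we may add nearly optimal families from all blocks of the pair $(R,1)$ which do not overlap it. The part of $[0,1]$ covered neither by its intervals nor by these blocks has measure at most $2^{k+1}R^{-3}\le2/R$. Hence

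$$V_n\ge a_nQ_n+H_{n,k}-a_n\Theta-\Gamma_{R1}.$$

Together with (4.1) this gives

$$E|V_n-a_nQ_n-H_{n,k}|\le\frac C{k+1}+o(1), \tag{4.2}$$

where the term $o(1)$ depends only on $n$, $k$ and $s$. Since $H_{n,0}=0$, statement (i) follows for large $n$. For bounded $n$ it follows from $V_n,Q_n\le(4n)^s$.

To prove (ii), fix $f$. By (4.2) it is enough to show that

$$\limsup_nE(V_n^0-H_{n,k})_+\le\frac C{k+1},\qquad \lim_nE(H_{n,k}-V_n^0)_+=0. \tag{4.3}$$

Consider the kernel $f^0=f\cdot1\{\gamma(u_1)=0\}$, and let $Q_n^0$ and $\Delta^0_{n,k}$ be the corresponding quantities. There are only countably many maximal flat intervals. So almost surely $f$ and $f^0$ give the same values $\mathcal I_n(I)$ and $Q_n(I)$ for all flat $I$. In a family of flat intervals, those longer than $2^{-k}$ contribute at most $H_{n,k}+a_nQ_n^0$. By (4.1) for $f^0$, the others contribute at most $a_nQ_n^0+\Delta_{n,k}^0$. Lemma 4 (i) gives $EQ_n^0\le C/n$, and the first relation of (4.3) follows.

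For the second relation divide $[0,1]$ into $m$ equal parts, and let $\Omega_m$ be the largest oscillation of $\mathcal I_n$ on a part. By (3.5) and (3.7), for $n\ge m^2$ and $\varepsilon>0$,

$$P(\Omega_m>\varepsilon)\le C\big(m^{-1/2}\varepsilon^{-2}+m^{-1}\varepsilon^{-4}\big). \tag{4.4}$$

By Lemma 4 (ii) and Theorem A, with probability tending to one every part $J$ which is not flat satisfies $a_nQ_n(J)>\sup_I\mathcal I_n(I)^2$. On this event an interval $I$ with $\mathcal I_n(I)^2>a_nQ_n(I)$ contains only flat parts. Their union $I'$ is flat or empty, and $|\mathcal I_n(I)-\mathcal I_n(I')|\le2\Omega_m$. A family admitted in $H_{n,k}$ has at most $2^k$ members, so on this event

$$\sqrt{H_{n,k}}\le\sqrt{V_n^0}+2^{k/2+1}\,\Omega_m .$$

The variables $H_{n,k}\le2^k\sup_I\mathcal I_n(I)^2$ are bounded in $L_2$. Letting first $n\to\infty$ and then $m\to\infty$, we obtain the second relation of (4.3) from (4.4). Theorem 1 is proved. ∎

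*Remark.* The function $\psi$ in Theorem 2 cannot be improved for any $s$. Let $\tilde\psi$ be convex and increasing, with $\tilde\psi(0)=0$ and $\tilde\psi(x)/\psi(x)\to\infty$ as $x\to0$. Put $c=\|\mathcal I_n\|_{\tilde\psi}$. The argument leading to (3.2) gives $V_n\le o(a_n)c^2+c$. By Theorem 1 and Lemma 4 (ii), $c\to\infty$ in probability for every $f\in\mathcal F$ for which $[0,1]$ is not flat.
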